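# A Short Optimality Proof for the Aggregate Relaxation of the Temporal Bin Packing Problem with Fire-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal bin packing problem with fire-ups (TBPP-FU) assigns jobs with fixed activity intervals to identical servers, charging both for the servers used and for each switch-on. Martinovic and Strasdat solved the aggregate relaxation of the model M1, with fire-up variables at all time instants, by an explicit recursion. We give a self-contained proof of their theorem in which optimality follows by summing a single inequality over time. It covers every instance whose item sizes are positive integers not exceeding the capacity, and every positive fire-up weight. We also verify that the recursion solves the LP relaxation of that model.

*Keywords:* Cutting and Packing, Temporal Bin Packing Problem, Fire-Ups, LP Relaxation, Potential Function

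## 1. Introduction

The energy consumption of a data center depends on how its jobs are distributed among the servers. If each job occupies a known amount of capacity during a known time interval, minimizing the number of servers is the *temporal bin packing problem (TBPP)*, see [2, 3]. Switching a server on also costs energy, and adding these costs leads to the *TBPP with fire-ups (TBPP-FU)*. It was introduced in [1] together with two ILP models, M1 and M2, which were later reduced in size and strengthened in [9, 10].

In [8], Martinovic and Strasdat extend the fire-up constraints of M1 to all time instants, a modification they call (R0). They then sum the constraints over the servers to obtain an *aggregate relaxation*. Their main result on this relaxation, [8, Theorem 10], states that it is optimal to change the total server activity only when forced, and then by as little as possible. Their argument weighs the immediate effect of a decision against its later effects, but does not write out an estimate against an arbitrary feasible point.

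The same rule is familiar in other fields. In hysteresis theory it is the *play operator*, which minimizes variation between two boundaries. Ghomrasni and Łochowski [5] prove this for time-dependent boundaries, including the upward variation that matters here, and theirs is the closest rigorous treatment we know. In online optimization the rule appears as the greedy strategy for convex body chasing [4] on a line, and it resembles lazy capacity provisioning for data centers [6].

Our contribution concerns the proof. Its tool, a potential that measures the distance to a competing solution, is standard in the analysis of online algorithms such as those for server problems [7]. We use a one-sided version that matches the fire-up constraint. For instances with positive integer item sizes not exceeding the capacity, we obtain the following:

- We prove [8, Theorem 10] in full from one telescoping inequality, using no lemma of [8] and no result on the play operator. (→ Sect. 3)
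- We deduce directly that the recursion yields an optimal solution of the LP relaxation of M1 with (R0). (→ Sect. 3)

## 2. Preliminaries and the Basic Model

**Definition 1.** *An instance of the TBPP-FU consists of items $I=\{1,\dots,n\}$, servers $K=\{1,\dots,n\}$ of capacity $C\in\mathbb N$, and a weight $\gamma>0$. Item $i$ has a size $c_i\in\{1,\dots,C\}$ and is active during the interval $[s_i,e_i)$, where $s_i<e_i$.*

The condition $c_i\le C$ only says that a feasible schedule exists. Let $T$ be the set of all starting and ending times, $T_S\subseteq T$ the set of starting times, and $I_t$ the set of items active at time $t$. Since only the order of the instants matters, we renumber them as $T=\{1,\dots,m\}$. We write $a^+:=\max\{a,0\}$ and define

$$
U_t:=\sum_{i\in I_t}c_i,\qquad
L_t:=\begin{cases}U_t/C, & t\notin T_S,\\ \max\{1,\,U_t/C\}, & t\in T_S.\end{cases}
$$

The model contains an integer lower bound $h$ on the number of servers, of which we assume only

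$$
\max_{t\in T_S}\lceil U_t/C\rceil\le h\le n.
$$

The column generation bound used in [8] has this property: the left inequality is [8, (17)], and the right one holds because one server per item suffices. We then have

$$
0\le L_t\le \min\{U_t,h\},\qquad t\in T. \tag{1}
$$

Indeed, at a starting time $1\le U_t\le Ch$, and at any other time the load $U_t$ cannot increase.

The binary variables of M1 indicate that server $k$ is used ($z_k$), receives item $i$ ($x_{ik}$), is active at time $t$ ($y_{tk}$), or is switched on at time $t$ ($w_{tk}$). With $y_{0k}:=0$, the model reads as follows.

**Model M1 with (R0)**

$$
\sum_{k\in K}\Big(z_k+\gamma\sum_{t\in T}w_{tk}\Big)\to\min
$$

subject to

$$y_{tk}\le\sum_{i\in I_t}c_ix_{ik}\le Cy_{tk},\qquad k\in K,\ t\in T,\tag{2}$$

$$\sum_{k\in K}x_{ik}=1,\qquad x_{ik}\le y_{s_i,k},\qquad i\in I,\ k\in K,\tag{3}$$

$$y_{tk}\le z_k,\qquad k\in K,\ t\in T,\tag{4}$$

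$$y_{tk}-y_{t-1,k}\le w_{tk},\qquad k\in K,\ t\in T,\tag{5}$$

$$\sum_{k\in K}z_k\ge h,\qquad z_1\ge\dots\ge z_n.\tag{6}$$

In the LP relaxation, all variables range over $[0,1]$. The sums $Y_t=\sum_k y_{tk}$, $W_t=\sum_k w_{tk}$ and $Z=\sum_k z_k$ then satisfy the constraints of the following problem, in which $Y_0:=0$.

**Aggregate Relaxation of M1**

$$
Z+\gamma\sum_{t\in T}W_t\to\min
$$

subject to

$$L_t\le Y_t\le U_t,\qquad t\in T,\tag{7}$$

$$Y_t-Y_{t-1}\le W_t,\qquad t\in T,\tag{8}$$

$$Z\ge h,\qquad Y_t,\,W_t,\,Z\in[0,n],\qquad t\in T.\tag{9}$$

This is exactly problem (24)–(30) of [8]. Constraint (7) merely combines $Y_t\le U_t\le CY_t$, which comes from (2) and (3), with $Y_{s_i}\ge1$, which comes from (3).

## 3. A Short Optimality Proof

The natural candidate moves $Y_{t-1}$ to the nearest point of $[L_t,U_t]$ at each step. A small example shows that its cost cannot be compared with that of another solution term by term.

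**Example 1.** Let $C=2$, and take two items of size $2$ with activity intervals $[1,4)$ and $[2,3)$. Then $L=(1,2,1,0)$ and $U=(2,4,2,0)$. The nearest-point rule gives $Y=(1,2,2,0)$ and $W=(1,1,0,0)$. The trajectory $Y'=(2,2,2,0)$ with $W'=(2,0,0,0)$ is also feasible, and it is cheaper at $t=2$. However, it has already paid for this saving by building up the surplus $Y'_1-Y_1=1$.

Keeping track of this surplus is all that the proof requires.

**Theorem 1** (see Theorem 10 in [8]). *For every instance as in Definition 1, an optimal solution of the aggregate relaxation of M1 is given by $Z:=h$, $Y_0:=0$ and*

$$
Y_t:=\min\{U_t,\max\{Y_{t-1},L_t\}\},\qquad W_t:=(Y_t-Y_{t-1})^+,\qquad t\in T.
$$

*Proof.* Since $L_t\le U_t$, the point satisfies (7), and (8) holds by definition. From $Y_t\le\max\{Y_{t-1},L_t\}$ and (1) we get $0\le W_t\le Y_t\le h\le n$, so the point is feasible.

Let $(Y',W',Z')$ be any feasible point, and let $D_t:=(Y'_t-Y_t)^+$ be its surplus, with $D_0=0$. An upward move of $Y$ stops at $L_t\le Y'_t$, and a downward move stops at $U_t\ge Y'_t$. Hence $Y_t-Y_{t-1}$ and $Y'_t-Y_t$ never have opposite signs, so their positive parts add up. Using (8) for $(Y',W')$, and then $W'_t\ge0$, we obtain

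$$
W_t+D_t\;=\;(Y'_t-Y_{t-1})^+\;\le\;(W'_t+Y'_{t-1}-Y_{t-1})^+\;\le\;W'_t+D_{t-1}. \tag{10}
$$

Summing over $t$ gives $\sum_{t\in T}W_t+D_m\le\sum_{t\in T}W'_t$. As $D_m\ge0$, $h\le Z'$ and $\gamma>0$, the point $(Y,W,Z)$ is optimal. □

**Remark 2.** The proof compares with earlier arguments as follows.

- The "local view", "global view" and "feasibility" considerations in [8] each justify one term of the recursion, and optimality is then inferred from their combination. Inequality (10) replaces all three and covers every competitor explicitly.
- Already for step functions, the proof of [5, Theorem 8] constructs two alternating sequences of stopping indices, represents the path by running extrema, and compares its monotone pieces with a truncated variation. A prescribed initial value is dealt with separately. None of these constructions is needed above.
- It is folklore that the potential $|Y'_t-Y_t|$ shows the nearest-point rule to minimize total distance on a line, and (10) is modeled on that argument. To reach Theorem 1 by that route, one must also eliminate $W'$, check that both trajectories end at zero, and convert total variation into upward variation. The one-sided potential removes these three steps.

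To return from the aggregate relaxation to M1, we have to check (4), since its aggregate form $Y_t\le Z$ is not among the constraints (7)–(9).

**Corollary 3.** *For every instance as in Definition 1, let $(Y,W,Z)$ be the point from Theorem 1. Then*

$$
x_{ik}:=\frac1n,\qquad y_{tk}:=\frac{Y_t}{n},\qquad w_{tk}:=\frac{W_t}{n},\qquad z_k:=\frac hn
$$

*is an optimal solution of the LP relaxation of M1 with (R0). Its value is $h+\gamma\sum_{t\in T}W_t$.*

*Proof.* Every feasible point of the LP relaxation sums to a feasible point of the aggregate relaxation with the same objective value. By Theorem 1, the stated value is therefore a lower bound.

The given point attains this value, and its entries lie in $[0,1]$ by (9). Constraints (2) and (3) follow from (7), Constraint (5) follows from (8), and (6) is immediate. Finally, (4) amounts to $Y_t\le h$, which was shown in the proof of Theorem 1. □

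## 4. Conclusions

We have derived the optimality of the recursion from [8] from a single inequality: a competing solution can save fire-up costs only by using up a surplus for which it has paid earlier. Splitting the solution evenly among the servers then solves the LP relaxation of M1 with (R0). The reduced models of [9, 10] are not covered, because their servers are no longer interchangeable. It remains to be seen whether a similar argument applies to them.
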